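# Quadratic shrinkage without smoothing for arbitrary covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ledoit and Wolf (2022) proved that their quadratic-inverse shrinkage (QIS) formula is asymptotically optimal under Frobenius loss. Their theorem needs a smoothing parameter of order $n^{-\alpha}$ with $0<\alpha<2/5$, sixteen moments, and a population spectrum that converges inside a compact subset of $(0,\infty)$. We show that one additional step, isotonic regression of the logarithm of the formula, makes both the smoothing and the spectral assumptions unnecessary. The observations are linear transforms of i.i.d. standardized variates $\xi$, and the smoothing parameter may be any sequence tending to zero, including zero itself. The excess loss over the finite-sample oracle is then $o_P(p^{-1}\mathrm{Tr}\,\Sigma^2)$, uniformly over all dimensions $p\le n$ and all positive-definite $\Sigma$, if and only if $t^{8/3}\,\mathbb P(|\xi|>t)\to0$. A weighted version covers $n<p=O(n)$ under the same tail condition. For spectra bounded away from zero and infinity and $p/n\to c\in(0,1)$, finite variance suffices under the Inverse Stein's and Minimum Variance losses. If in addition all moments are finite and the spectrum is regular, the unsmoothed estimator has excess Frobenius loss at most $n^{-1+o(1)}$.

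**Keywords:** Isotonic regression; large-dimensional asymptotics; quadratic shrinkage; signal amplitude; Stein shrinkage

## 1. Introduction

When the number of variables $p$ is comparable to the sample size $n$, the sample eigenvalues are too dispersed. Stein (1975, 1986) proposed to keep the sample eigenvectors and pull the eigenvalues together. His formula explodes when two eigenvalues are close, and two repairs have been used since. Stein pooled the shrunken eigenvalues until their order was restored. Ledoit and Wolf (2020, 2022) instead smoothed the formula with a kernel.

For Frobenius loss, smoothing appears to be indispensable. The QIS formula of Ledoit and Wolf (2022) involves the squared amplitude of the Stein shrinker. One component of that amplitude is a kernel density estimate, which has no meaning at bandwidth zero. Their main result, Theorem 4.1, states that QIS minimizes the limiting Frobenius loss among convergent shrinkage functions. It assumes:

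1. a smoothing parameter $h_n\sim Kn^{-\alpha}$ with $0<\alpha<2/5$;
2. a convergent population spectrum, bounded away from zero and infinity;
3. $p/n\to c\in(0,1)$;
4. a finite sixteenth moment, although the authors conjecture that four moments are enough.

The closest later work keeps the smoothing. Benaych-Georges (2022) evaluates the empirical Stieltjes transform slightly off the real line. Lin and Pan (2024) obtain rates of convergence to the finite-sample oracle for such estimators, and Ding, Li and Yang (2024) find the limits of the individual oracle eigenvalues. These two papers assume moments of all orders and a bounded, regular spectrum. Karamikabir and Arashi (2026) treat normal-scores matrices, with bandwidth exponents below $1/2$. There are also methods that use no kernel formula. They rely on numerical inversion of the Marčenko–Pastur equation (Ledoit and Wolf, 2015) or on sample splitting (Lam, 2016), which Bartz (2016) combines with isotonic regression.

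Our first contribution is to show that the amplitude can be recovered from the unsmoothed shrinker. Between the eigenvalues the raw shrinker oscillates, and the local *geometric* mean of its square is asymptotically the squared amplitude. We therefore apply isotonic regression to the logarithm of the QIS formula. The result is optimal for every $h_n\to0$. The choice $h_n=0$ gives an estimator with no tuning parameter.

The second contribution is to remove all assumptions on the population covariance matrix and to allow every $p\le n$. This includes diverging factors, arbitrary condition numbers, and the case $p=n$, which Ledoit and Wolf (2022, Remark 5.1) leave open. The benchmark is the finite-sample oracle, which is at least as good as every shrinkage function.

The third contribution is the exact moment condition for this conclusion: the tail probabilities must be $o(t^{-8/3})$. All three statements concern the isotonized formula. Without isotonization, the formula collapses when $nh_n\to0$.

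Section 2 defines the estimator. Section 3 shows that the optimal shrinkage function preserves order and gives a deterministic error bound. Section 4 contains the main theorem, its extension to other loss functions, and a rate. Section 5 treats $p>n$, and Section 6 concludes. The Appendix contains the proofs.

## 2. Finite-sample analysis

### 2.1. General setup

Let $\Sigma_n$ be a $p\times p$ positive-definite population covariance matrix and $Y_n$ an $n\times p$ matrix of mean-zero observations. The sample covariance matrix is
$$S_n:=Y_n'Y_n/n=\sum_{i=1}^p\lambda_iu_iu_i',\qquad\lambda_1\le\dots\le\lambda_p,$$
with orthonormal $u_i$. Put $c_n:=p/n$. Until Section 5 we take $p\le n$.

### 2.2. Class of estimators and loss function

We consider estimators $\widetilde\Sigma_n=\sum_i\widetilde d_iu_iu_i'$ and the Frobenius loss $\mathcal L^{\rm FR}(\Sigma_n,\widetilde\Sigma_n):=p^{-1}\mathrm{Tr}[(\Sigma_n-\widetilde\Sigma_n)^2]$. The best member of this class is the infeasible *oracle* $\overline S_n$, with eigenvalues $\overline d_i:=u_i'\Sigma_nu_i$. Indeed,
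$$\mathcal E_n(\widetilde\Sigma_n):=\mathcal L^{\rm FR}(\Sigma_n,\widetilde\Sigma_n)-\mathcal L^{\rm FR}(\Sigma_n,\overline S_n)=\frac1p\sum_{i=1}^p(\widetilde d_i-\overline d_i)^2.\tag{2.1}$$

### 2.3. The QIS formula at any bandwidth

For $h\ge0$, define
$$\Psi_{n,h}(z):=(1-c_n)_++\frac1n\sum_{j>(p-n)_+}\frac{z}{(1+\mathrm ih)z-\lambda_j},\qquad q_{n,h}(x):=\frac{x}{|\Psi_{n,h}(x)|^2}.\tag{2.2}$$

**Proposition 2.1.** *Let $h>0$ and $\lambda_1>0$. Then $q_{n,h}(\lambda_i)$ is the QIS eigenvalue of Ledoit and Wolf (2022, Equation (4.12)), and $q_{n,h}(\lambda_i)\le(nh)^2\lambda_i$.*

*Proof.* Let $\widehat\theta_n$ be their smoothed Stein shrinker and $\widehat\theta_n^*$ its conjugate. Then
$$(\widehat\theta_n-\mathrm i\widehat\theta_n^*)(1/x)=\frac1p\sum_j\frac{\lambda_j^{-1}}{\lambda_j^{-1}-x^{-1}+\mathrm ih\lambda_j^{-1}}=\frac1p\sum_j\frac{x}{(1+\mathrm ih)x-\lambda_j}.$$
Expanding $|1-c_n+c_n(\widehat\theta_n-\mathrm i\widehat\theta_n^*)|^2$ gives their three terms. At $z=\lambda_i$, all summands in (2.2) have nonpositive imaginary part, and the $i$th equals $-\mathrm i/h$. Hence $|\Psi_{n,h}(\lambda_i)|\ge1/(nh)$. □

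### 2.4. Geometric isotonization

At $h=0$, the function $q_{n,0}$ has a double zero at each positive eigenvalue and a double pole between consecutive ones. Its arithmetic mean over a stretch of the spectrum is infinite, and its harmonic mean is zero.

The geometric mean is suggested by a known phenomenon. The value of a Stieltjes transform at a randomly chosen point of a short real interval is approximately Cauchy distributed (Aizenman and Warzel, 2015). A Cauchy variable $Z$ with location $u$ and scale $v$ satisfies $\exp\mathbb E\log Z^2=u^2+v^2$, which is a squared amplitude. This is motivation only and is not used in the proofs.

**Definition 2.1 (Isotonized QIS).** For $x>0$, let
$$\log\widehat\delta_{n,h}(x):=\sup_{0\le a<x}\ \inf_{b>x}\ \frac1{b-a}\int_a^b\log q_{n,h}(t)\,dt,\tag{2.3}$$
and let $\widehat\delta_{n,h}(0):=\widehat\delta_{n,h}(0+)$. The estimator is $\widehat\Sigma_{n,h}:=\sum_i\widehat\delta_{n,h}(\lambda_i)u_iu_i'$.

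The function $\log q_{n,h}$ is integrable on bounded intervals and tends to $+\infty$. So $\widehat\delta_{n,h}$ is finite, positive and nondecreasing on $(0,\infty)$. The estimator is scale equivariant.

Equation (2.3) is the max–min formula of isotonic regression (Barlow et al., 1972). It gives the slope of the greatest convex minorant of $\int_0^x\log q_{n,h}$. This primitive is elementary once the rational function $\Psi_{n,h}$ is factored.

## 3. The optimal shrinkage function

### 3.1. Large-dimensional asymptotics

**Assumption 3.1 (Data generating process).** $Y_n=X_n\Sigma_n^{1/2}$, where $\Sigma_n$ is nonrandom and positive definite. The entries of $X_n$ are independent copies of a fixed real variable $\xi$ with mean zero and variance one.

**Assumption 3.2 (Smoothing parameter).** The parameter $h_n\ge0$ may depend on the data, and $h_n\to0$ in probability.

Let $H_n$, $F_n$ and $\underline F_n$ be the empirical spectral distributions of $\Sigma_n$, $S_n$ and $Y_nY_n'/n$.

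For $c\ge0$ and a distribution $H$ on $[0,\infty)$, there is a unique distribution $\underline F$ on $[0,\infty)$ whose Stieltjes transform satisfies
$$z=-\frac1{\underline m(z)}+c\int\frac{t\,dH(t)}{1+t\,\underline m(z)},\qquad z\in\mathbb C^+.\tag{3.1}$$
For $c=0$ it is the point mass at zero. We use two classical facts.

- Under Assumption 3.1, if $c_n\to c>0$ and $H_n\to H$ weakly, then almost surely $\underline F_n\to\underline F$ and $F_n\to F$ weakly, where $\underline F=1-c+cF$ on $[0,\infty)$ (Silverstein, 1995).
- The function $\underline m$ extends continuously to $\mathbb R\setminus\{0\}$. In particular, for $c>0$, $F$ has the continuous density $f=\operatorname{Im}\underline m/(\pi c)$ on $(0,\infty)$ (Silverstein and Choi, 1995).

Define
$$\Psi(z):=-z\,\underline m(z)=\int\frac{z\,d\underline F(\lambda)}{z-\lambda},\qquad\delta(x):=\frac{x}{|\Psi(x)|^2}.\tag{3.2}$$
The function $\delta$ is the optimal shrinkage function of Ledoit and Péché (2011). Replacing $\underline F$ by $\underline F_n$ in (3.2) gives $\Psi_{n,0}$ and $q_{n,0}$.

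### 3.2. Order preservation

Isotonic regression is consistent only for a monotone target. Because (2.3) integrates across gaps in the spectrum, monotonicity is needed in the gaps too.

**Proposition 3.1.** *Let $c\ge0$ and $\sigma^2:=\int t^2dH<\infty$.*

*(a) On $\mathbb C^+\cup(0,\infty)$, we have $|\Psi(z)-1|\le\sqrt c$ and $|z/\Psi(z)-z|\le(c+\sqrt c)\sigma$. In particular, $\delta$ is positive and continuous on $(0,\infty)$, and $\delta(x)/x\to1$ as $x\to\infty$.*

*(b) There is $a_*\in[0,\infty)$ such that, for $x>0$, $\Psi(x)$ is a negative real number exactly when $x\le a_*$. The function $\delta$ is nondecreasing on $(a_*,\infty)$. If $c\le1$, then $a_*=0$.*

### 3.3. A deterministic error bound

**Theorem 3.1.** *Let $p\le n$, $c\le1$ and $2\sigma\le\tau<\infty$. There are absolute constants $C,\epsilon_0>0$ with the following property. Suppose that $0<\epsilon\le\epsilon_0$ and*
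$$0\le h\le\epsilon,\qquad\sup_{x\ge\epsilon^2\tau}|\underline F_n(x)-\underline F(x)|\le\epsilon.\tag{3.3}$$
*Put $\kappa:=C\epsilon\log(1/\epsilon)$. Then, for all $x>0$ and $0<r\le1/2$,*
$$e^{-\kappa(1+\tau/x)/r}\,\delta\big((1-r)x\big)\le\widehat\delta_{n,h}(x)\le e^{\kappa(1+\tau/x)/r}\,\delta\big((1+r)x\big).\tag{3.4}$$
*If $c\le\gamma<1$, the same holds with $\tau=0$ and constants depending only on $\gamma$.*

A kernel estimate needs control of the sample spectrum at the scale of the bandwidth. In (3.3), the bandwidth and the spectral error only have to be small, and neither has to dominate the other. Weak convergence of the spectrum is therefore enough.

## 4. Optimal quadratic shrinkage

### 4.1. Frobenius loss

Frobenius loss is homogeneous of degree two in the covariance matrix. A statement about all covariance matrices therefore needs a scale, for which we use $p^{-1}\mathrm{Tr}\,\Sigma_n^2$.

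**Theorem 4.1.** *Suppose that Assumptions 3.1–3.2 hold and that*
$$t^{8/3}\,\mathbb P(|\xi|>t)\to0\qquad(t\to\infty).\tag{4.1}$$
*Then, for every sequence $p=p(n)\le n$ and every sequence of positive-definite matrices $\Sigma_n$,*
$$\frac{\mathcal E_n(\widehat\Sigma_{n,h_n})}{p^{-1}\mathrm{Tr}\,\Sigma_n^2}\to0\quad\text{in probability.}\tag{4.2}$$
*Conversely, if Assumptions 3.1–3.2 hold and (4.1) fails, then (4.2) fails for $\Sigma_n=I$ whenever $p/n\to c\in(0,1]$.*

Since the sequences are arbitrary, the convergence is uniform in $(p,\Sigma_n)$. Under the assumptions of Ledoit and Wolf (2022) the denominator is bounded, so no estimator in their class has a smaller limiting loss. Condition (4.1) holds whenever $\mathbb E|\xi|^{8/3}<\infty$.

**Remark 4.1.** Large entries create large sample eigenvalues, as is well known (Auffinger, Ben Arous and Péché, 2009). An entry of size $n^{3/4}$ creates an eigenvalue of size $n^{1/2}$, which contributes a constant to the loss. Condition (4.1) says that no such entry occurs among $n^2$ draws, with probability tending to one.

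### 4.2. Alternative loss functions

Up to terms that do not involve the estimator, the Inverse Stein's loss and the Minimum Variance loss are
$$\mathcal L^{\rm IS}=\frac1p\sum_i\Big(\frac{\overline d_i}{\widetilde d_i}+\log\widetilde d_i\Big),\qquad\mathcal L^{\rm MV}=\frac{p^{-1}\sum_i\overline d_i/\widetilde d_i^{\,2}}{\big(p^{-1}\sum_i1/\widetilde d_i\big)^2}.$$
Both are minimized by $\overline S_n$. Neither requires (4.1).

**Corollary 4.1.** *Suppose that Assumptions 3.1–3.2 hold, that $p/n\to c\in(0,1)$, and that the eigenvalues of $\Sigma_n$ lie in a fixed compact subset of $(0,\infty)$. Then, under both losses, the excess loss of $\widehat\Sigma_{n,h_n}$ over $\overline S_n$ tends to zero in probability.*

### 4.3. Rate of convergence

For a rate, we use the regularity condition of Knowles and Yin (2017, Definition 2.7), which is also Assumptions 5–6 of Lin and Pan (2024). It concerns (3.1) with $(c,H)=(c_n,H_n)$ and requires the following, uniformly in $n$.

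- The edges of the support of $F$ are separated from zero and from one another.
- $|1+t\,\underline m(a)|$ is bounded below for every edge $a$ and every population eigenvalue $t$.
- Inside the support, $f$ is bounded below at any fixed distance from the edges.

**Theorem 4.2.** *Suppose that Assumption 3.1 holds, that $\xi$ has moments of all orders, and that $p/n$ stays in a compact subset of $(0,1)$. Suppose also that the spectrum of $\Sigma_n$ is regular and lies in a fixed compact subset of $(0,\infty)$. There is $h_0>0$ such that, for all $\rho,N>0$ and all large $n$, with probability at least $1-n^{-N}$,*
$$\mathcal E_n(\widehat\Sigma_{n,h})\le n^\rho\Big(\frac1n+h\Big)\qquad\text{for all }0\le h\le h_0.$$

At $h=0$, this is the same order that the overlap bound of Lin and Pan gives for an infeasible estimator that knows $\delta$.

## 5. Singular case

When $p>n$, the number $a_*$ can be positive, and $\delta$ is then not monotone on the whole half-line. By Proposition 3.1(b), the phase of $\Psi$ identifies the interval that must be ignored. We therefore use the weight
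$$\omega_{n,h}(t):=\frac1n+\frac1\pi\arg\big(-\Psi_{n,h}(t)\big),\qquad\arg\in[0,\pi],$$
and replace (2.3) by
$$\log\widehat\delta_{n,h}(x):=\sup_{0\le a<x}\ \inf_{b>x}\ \frac{\int_a^b\omega_{n,h}\log q_{n,h}}{\int_a^b\omega_{n,h}}.\tag{5.1}$$
This function is applied to $\lambda_i$ for $i>p-n$. The first $p-n$ eigenvalues, which are null, receive the common value
$$\widehat\delta_0:=\min\Big\{\frac{\mathrm{Tr}\,S_n}p,\ \Big[(c_n-1)\frac1n\sum_{j>p-n}\lambda_j^{-1}\Big]^{-1}\Big\}.\tag{5.2}$$
The second term is the formula of Ledoit and Wolf (2022, Equation (5.1)). The cap handles $p/n\to1$.

As usual, the oracle must also give a common value to the null eigenvalues. Thus $\overline d_1,\dots,\overline d_{p-n}$ are replaced by their mean $\overline d_0$, and (2.1) remains valid.

**Theorem 5.1.** *Suppose that Assumptions 3.1–3.2 and (4.1) hold, and that $n<p\le\bar cn$ for a fixed $\bar c$. Then the estimator (5.1)–(5.2) satisfies (4.2) for every sequence of positive-definite matrices $\Sigma_n$.*

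## 6. Conclusion

Isotonic regression on the logarithmic scale extracts the amplitude from the raw Stein shrinker. Quadratic shrinkage then needs no bandwidth. It attains the Frobenius oracle in the sense of (4.2) for every covariance matrix, when $p=O(n)$ and the tails satisfy (4.1).

Our results for the other two losses assume a bounded condition number, and the rate also assumes regularity and all moments. We have not studied finite-sample performance by simulation.

## Appendix: Proofs

The letter $C$ denotes constants that may change from line to line.

### A.1. Proof of Proposition 3.1

Put $w:=-1/\underline m=z/\Psi$, which lies in $\mathbb C^+$ for $z\in\mathbb C^+$. Put $J_k:=c\int t^k|w-t|^{-2}dH(t)$ for $k=1,2$. Equation (3.1) becomes
$$\Psi=1+c\int\frac{t\,dH}{w-t}=1-J_2+J_1\overline w,\qquad z=(1-J_2)w+J_1|w|^2.\tag{A.1}$$
Taking imaginary parts in the last identity gives $J_2<1$. We also have
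$$z=w+c\int t\,dH+c\int\frac{t^2\,dH}{w-t}.\tag{A.2}$$
The Cauchy–Schwarz inequality, applied to (A.1) and (A.2), proves (a). In particular, $w$ extends continuously to $(0,\infty)$, where it is finite and nonzero.

Differentiating (A.2) gives $w'=1/(1-\zeta)$ with $|\zeta|\le J_2<1$, so $\operatorname{Re}w'>1/2$. Integrating along horizontal lines and passing to the boundary shows that $\operatorname{Re}w(x)$ is strictly increasing on $(0,\infty)$.

Let $z\to x>0$. Fatou's lemma gives $J_2\le1$ at $x$. The functions $t/(w(z)-t)$ are bounded in $L^2(cH)$ and converge almost everywhere, hence in $L^1(cH)$. So (A.1) holds at $x$, and either $J_2=1$ or $w(x)$ is real.

Suppose that $w(x)<0$ and $0<x'<x$. Then $|w(x')-t|>|w(x)-t|$ for all $t\ge0$, so $J_2<1$ at $x'$. Hence $w(x')$ is real and negative. The set $\{x>0:w(x)<0\}$ is closed in $(0,\infty)$ and bounded by (a). It therefore has the form $(0,a_*]$, possibly empty. If $c\le1$ and $w<0$, then $\Psi=1-c\int t/(t+|w|)\,dH>0$, which contradicts $x=w\Psi>0$. So $a_*=0$ when $c\le1$.

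For $x>a_*$, let $\nu_x$ be the measure $ct^2|w-t|^{-2}dH(t)$ plus an atom of mass $1-J_2$ at $w$. It is a probability measure on $(0,\infty)$, and (A.1) gives
$$\int t^{-1}d\nu_x=J_1+\frac{1-J_2}{w}=\frac{x}{|w|^2}=\frac1{\delta(x)}.$$

Take $a_*<x_1<x_2$ and write $w_k:=w(x_k)$. The function $t\mapsto|w_2-t|^2-|w_1-t|^2$ is affine with negative slope. Let $t_0$ be its root. If $w_1$ is real then $w_1<t_0$, and if $w_2$ is real then $w_2>t_0$. Therefore $\nu_{x_1}-\nu_{x_2}$ is nonnegative below $t_0$ and nonpositive above it.

If $t_0\le0$, the two probability measures coincide. Otherwise $\int(t^{-1}-t_0^{-1})\,d(\nu_{x_1}-\nu_{x_2})\ge0$. In both cases $\delta(x_1)\le\delta(x_2)$. □

We record two consequences. First, $\underline F$ has no mass on $(0,a_*]$, because $\underline m$ is real there. Second, let $w_0:=\lim_{s\downarrow0}w(-s)\le0$, which exists because $\underline m(-s)$ is positive and monotone. Then
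$$\underline F(0)>0\quad\Longrightarrow\quad w_0=0,\quad a_*=0,\quad\delta(0+)=0.\tag{A.3}$$
Indeed, $\Psi(-s)\to\underline F(0)>0$, so $w(-s)=-s/\Psi(-s)\to0$. Equation (A.1) extends to $z<0$ and gives $\underline F(0)=1-c'$, where $c':=c(1-H(0))$. Thus $c'<1$. Cauchy–Schwarz over $t>0$ gives $|\Psi-1|\le\sqrt{c'}<1$, and the other two claims follow.

### A.2. Proof of Theorem 3.1

Each of $-\Psi_{n,h}$ and $-\Psi$ either maps $\mathbb C^+$ into itself or is a nonzero constant in its closure. Let $L_n$ and $L$ be their logarithms, with imaginary parts in $[0,\pi]$, and let $\Gamma:=L_n-L$. The next lemma allows $p>n$.

**Lemma A.1.** *Let $c\le\bar c$, and suppose that $|\Psi(z)|\ge c_1|z|/(|z|+\tau)$ on $\mathbb C^+$. There are $C_1,C,\epsilon_0$, depending only on $\bar c$ and $c_1$, such that (3.3) with $\epsilon\le\epsilon_0$ implies the following. For $b>0$, put $B:=b+\tau$ and $y_0:=C_1\epsilon B$. Then, for $0\le x\le b$,*
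$$|\Gamma(x+\mathrm iy)|\le\begin{cases}y_0/y,&y_0\le y\le B,\\1+2\log(y_0/y),&0<y\le y_0.\end{cases}\tag{A.4}$$
*Moreover, for $0\le a<b$,*
$$\Big|\int_a^b\log\frac{q_{n,h}}{\delta}\Big|\le C\epsilon\log(1/\epsilon)\,(b+\tau).\tag{A.5}$$

*Proof.* Let $z=x+\mathrm iy$ with $x\ge0$, $y>0$ and $y\ge\epsilon\tau$, and let $\epsilon\le1/2$. Integrate by parts and split the integral at $\epsilon^2\tau\le|z|/2$. This gives
$$|\Psi_{n,0}(z)-\Psi(z)|\le|z|\int_0^\infty\frac{|\underline F_n-\underline F|(\lambda)}{|z-\lambda|^2}\,d\lambda\le\frac{4\epsilon^2\tau}{|z|}+\frac{\pi\epsilon|z|}y\le\frac{8\epsilon|z|}y.$$

With $z':=(1+\mathrm ih)z$, we have
$$(1+\mathrm ih)\Psi_{n,h}(z)=\Psi_{n,0}(z')+\mathrm ih(1-c_n)_+.$$
On the segment from $z$ to $z'$ the imaginary part is at least $y$. There, Proposition 3.1(a) and Cauchy's estimate give $|\Psi'|\le\sqrt c/y$. Hence $|\Psi_{n,h}(z)-\Psi(z)|\le C\epsilon|z|/y$.

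Choose $C_1$ large, and then $\epsilon_0\le1/(2C_1)$. For $0\le x\le b$ and $y_0\le y\le B$ we obtain
$$|\Psi_{n,h}(z)/\Psi(z)-1|\le C\epsilon(|z|+\tau)/y\le y_0/(2y).$$
Since $|\operatorname{Im}\Gamma|\le\pi$, the value $\Gamma(z)$ is the principal logarithm of this ratio. The first line of (A.4) follows.

The Schwarz–Pick lemma gives $|g'|\le\operatorname{Im}g/y\le|g|/y$ for every analytic self-map $g$ of $\mathbb C^+$. Thus $|\Gamma'|\le2/y$. Integrating downwards from $y_0$ proves the second line.

Apply Cauchy's theorem to $\Gamma$ on the rectangle $[a,b]\times[\eta,B]$, and let $\eta\downarrow0$. Dominated convergence applies on the bottom side, because $\Psi_{n,h}$ is rational and $|L(z)|\le C+\log(1+\tau/|z|)$. By (A.4), the other three sides contribute at most $C\epsilon B\log(1/\epsilon)$. On the real axis, $\log(q_{n,h}/\delta)=-2\operatorname{Re}\Gamma$. This proves (A.5). □

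By Proposition 3.1(a), the lemma applies with $c_1=1$ when $c\le1$ and $\tau\ge2\sigma$. It applies with $c_1=1-\sqrt\gamma$ and $\tau=0$ when $c\le\gamma<1$.

For the lower bound in (3.4), take $a=(1-r)x$ in (2.3), with $b>x$ arbitrary. For the upper bound, take $b=(1+r)x$, with $a<x$ arbitrary. In both cases $(b+\tau)/(b-a)\le2(1+\tau/x)/r$. The theorem follows from (A.5) and the monotonicity of $\delta$. □

### A.3. Reduction to a limiting spectrum

The following reduction is used in Sections A.4–A.6 and A.8. By scale equivariance, assume $\mathrm{Tr}\,\Sigma_n^2=p$. Then $\mathrm{Tr}\,\Sigma_n\le p$ and $\|\Sigma_n\|\le\sqrt p$. We have $p\le\bar cn$, with $\bar c=1$ except in Section A.8.

The distributions $H_n$ are tight. It therefore suffices to prove convergence in probability along subsequences on which $c_n\to c$ and $H_n\to H$. Along such a subsequence, $\int t^2dH\le1$ and $\int t\,dH_n\to\int t\,dH$.

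We have $\underline F_n\to\underline F$ weakly. For $c=0$, this is because $\operatorname{rank}Y_n\le p$. Since $\underline F$ is continuous on $(0,\infty)$, there is a nonrandom $\epsilon_n\to0$ such that (3.3) holds, with $h=h_n$ and $\tau=\bar c+\sqrt{\bar c}$, with probability tending to one.

Write $\widehat\delta:=\widehat\delta_{n,h_n}$. For $p\le n$, Theorem 3.1 and Proposition 3.1(a) give, on letting first $n\to\infty$ and then $r\downarrow0$,
$$\sup_{x\ge x_0}\big|\widehat\delta(x)/\delta(x)-1\big|\to0\quad\text{in probability, for every }x_0>a_*.\tag{A.6}$$
From here on we often drop the subscript $n$ from matrices.

### A.4. The oracle eigenvalues

The first identity below is that of Ledoit and Péché (2011), obtained by their leave-one-out method under our weaker assumptions. Bounding overlaps by traces with two resolvents follows Cipolloni, Erdős and Schröder (2021) and Lin and Pan (2024).

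**Lemma A.2.** *In the setting of Section A.3, let $c>0$ and $\overline d_i=u_i'\Sigma u_i$. For $0<x_0<x_1$, in probability,*
$$\frac1p\sum_{x_0\le\lambda_i\le x_1}|\overline d_i-\delta(\lambda_i)|\to0,\qquad\frac1p\sum_{\lambda_i\le x_0}\overline d_i\to\frac{|w_0|}c+\int_{(0,x_0]}\delta\,dF.$$

*Proof. Step 1: quadratic forms.* Let $y_k'$ be the rows of $Y$. Uniformly over nonrandom complex matrices $B$ with $\|B\|\le1$,
$$\mathbb E|y_k'By_k-\mathrm{Tr}(\Sigma B)|=o(n).\tag{A.7}$$
To see this, put $M:=\Sigma^{1/2}B\Sigma^{1/2}$. Then $\|M\|_F^2\le p$ and $\sum_j|M_{jj}|\le p$. The off-diagonal part of the form has second moment at most $2p$. Splitting $\xi^2$ at a level $R$ bounds the $L^1$ norm of the centered diagonal part by $R\sqrt p+2p\,\mathbb E[\xi^2;\xi^2>R]$. Let $n\to\infty$ and then $R\to\infty$.

*Step 2: two identities.* Fix $z=x+\mathrm i\eta\in\mathbb C^+$. Put
$$G(z):=(S-z)^{-1},\qquad G_k(z):=(S-y_ky_k'/n-z)^{-1},\qquad\beta_k(z):=\frac1{1+y_k'G_k(z)y_k/n}.$$
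Then $Gy_k=\beta_kG_ky_k$, and hence $n^{-1}\sum_k\beta_k=1-n^{-1}\mathrm{Tr}(SG)=\Psi_{n,0}$.

Both $\beta_k$ and $\beta:=(1+\mathrm{Tr}(\Sigma G)/n)^{-1}$ are bounded by $|z|/\eta$, because $z/\beta_k$ and $z/\beta$ have imaginary part at least $\eta$. The matrix $G-G_k$ has rank one and bounded norm, so its trace against $\Sigma$ is $O(\sqrt p)$. By (A.7), $\mathbb E|\beta_k-\beta|\to0$. Since $\Psi_{n,0}(z)\to\Psi(z)\neq0$, we get $\mathbb E|\beta_k-\Psi(z)|\to0$ and
$$\frac1n\sum_i\frac{\overline d_i}{\lambda_i-z}\to\frac1{\Psi(z)}-1\quad\text{in probability.}\tag{A.8}$$

Let $A$ be $\Sigma$ with its eigenvalues capped at a fixed level $K$, and put $a_i:=u_i'Au_i$. Then $0\le a_i\le\overline d_i$ and $p^{-1}\sum_i(\overline d_i-a_i)\le1/K$. For $z'\in\{z,\overline z\}$,
$$\frac1n\mathrm{Tr}[SG(z)AG(z')]=\frac1{n^2}\sum_k\beta_k(z)\beta_k(z')\,y_k'G_k(z)AG_k(z')y_k.$$
By (A.7) and the same rank argument,
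$$\frac1n\sum_i\frac{\lambda_ia_i}{(\lambda_i-z)(\lambda_i-z')}=\Psi(z)\Psi(z')\,T(z,z')+o_P(1),\tag{A.9}$$
where $T(z,z'):=n^{-1}\mathrm{Tr}[\Sigma G(z)AG(z')]$ is bounded. Since $\Sigma\succeq A\succeq0$,
$$\frac12\operatorname{Re}[T(z,\overline z)-T(z,z)]=\frac1n\mathrm{Tr}[\Sigma(\operatorname{Im}G)A(\operatorname{Im}G)]\ge\frac1n\mathrm{Tr}[(A\operatorname{Im}G)^2]\ge\frac1n\sum_i\frac{\eta^2a_i^2}{|\lambda_i-z|^4}.\tag{A.10}$$

*Step 3: the limit.* From any subsequence, extract one along which (A.8)–(A.9) hold almost surely for all rational $z$ and integer $K$. Fix a realization and a value of $K$. The empirical laws of $(\lambda_i,\overline d_i,a_i)$ are tight. The second coordinate is uniformly integrable, because $p^{-1}\sum_i\overline d_i^{\,2}\le1$.

Let $(\Lambda,D,V)$ have a limiting law. Then $\Lambda\sim F$, $0\le V\le D$, $\mathbb ED\le1$ and $\mathbb E(D-V)\le1/K$. By (A.8),
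$$c\,\mathbb E\frac{D}{\Lambda-z}=\frac1{\Psi(z)}-1.$$
On $(0,\infty)$ we have $\operatorname{Im}(1/\Psi)=\pi c\,\delta f$. Stieltjes inversion therefore gives $\mathbb E[D\mid\Lambda]=\delta(\Lambda)$ on $\{\Lambda>0\}$. Setting $z=-s$, multiplying by $s$ and letting $s\downarrow0$ gives $\mathbb E[D;\Lambda=0]=|w_0|/c$. This proves the second assertion.

Equations (A.9)–(A.10) give, for all $z\in\mathbb C^+$,
$$\mathbb E\frac{2\eta^3V^2}{|\Lambda-z|^4}\le\frac1{|\Psi(z)|^2}\,\mathbb E\frac{\eta\Lambda V}{|\Lambda-z|^2}-\operatorname{Re}\Big[\frac1{\Psi(z)^2}\,\mathbb E\frac{\eta\Lambda V}{(\Lambda-z)^2}\Big].$$
The kernels $2\eta^3|\lambda-z|^{-4}$, $\eta|\lambda-z|^{-2}$ and $\eta(\lambda-z)^{-2}$ have integrals $\pi$, $\pi$ and $0$ over $\mathbb R$. Each is dominated by a multiple of the Poisson kernel. Letting $\eta\downarrow0$ at Lebesgue points yields
$$\mathbb E[V^2\mid\Lambda]\le\delta(\Lambda)\,\mathbb E[V\mid\Lambda]\quad\text{on }\{\Lambda>0\}.$$
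On that event, therefore, $\mathbb E[(V-\delta(\Lambda))^2\mid\Lambda]\le\delta(\Lambda)\,\mathbb E[D-V\mid\Lambda]$. By Cauchy–Schwarz,
$$\mathbb E[|D-\delta(\Lambda)|;\Lambda>0]\le K^{-1}+K^{-1/2}.$$
Every limiting law of $(\lambda_i,\overline d_i)$ extends to such a triple for every $K$. Hence $D=\delta(\Lambda)$ on $\{\Lambda>0\}$, which proves the first assertion. □

**Lemma A.3.** *If $c>0$ and (A.6) holds, then*
$$\frac1p\sum_{i>(p-n)_+}\min\big\{|\widehat\delta(\lambda_i)-\overline d_i|,1\big\}\to0\quad\text{in probability.}$$

*Proof.* Take $a_*<x_0<x_1$. By (A.6) and Lemma A.2, the eigenvalues in $[x_0,x_1]$ contribute $o_P(1)$. Those above $x_1$ contribute at most $1-F(x_1)+o_P(1)$, which is small for large $x_1$.

The terms with $\lambda_i<x_0$ contribute at most $\underline F(x_0)/c+o_P(1)$. If $\underline F(0)=0$, this is small for $x_0$ close to $a_*$. If $\underline F(0)>0$, use (A.3), Lemma A.2 and the monotonicity of $\widehat\delta$. They bound the contribution by $2\delta(x_0)+o_P(1)$, which is small for $x_0$ close to zero. □

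### A.5. Proof of Theorem 4.1

Call an array $(v_i)$ *nearly bounded* if, for every $\rho>0$, there is $R$ such that
$$\limsup_n\mathbb P\Big(\frac1p\sum_i(|v_i|-R)_+^2>\rho\Big)\le\rho.$$
Sums of nearly bounded arrays are nearly bounded. If $(v_i)$ is nearly bounded and $p^{-1}\sum_i\min\{|v_i|,1\}\to0$ in probability, then $p^{-1}\sum_iv_i^2\to0$ in probability.

*Step 1: under (4.1), the array $\lambda_i-\overline d_i=u_i'(S-\Sigma)u_i$ is nearly bounded.* Write $X'X/n-I=\mathrm{diag}(e_1,\dots,e_p)+O$, where $O$ has zero diagonal.

By (4.1), all entries of $X$ are at most $n^{3/4}$ in absolute value with probability tending to one. Also by (4.1),
$$\mathbb E[\xi^4;|\xi|\le n^{3/4}]\le\int_0^{n^{3/4}}4t^3\,\mathbb P(|\xi|>t)\,dt=o(n).$$
So, with probability tending to one, all $e_j$ coincide with identically distributed variables whose second moment is $o(1)$. It follows that
$$\frac1p\|\Sigma^{1/2}\mathrm{diag}(e)\Sigma^{1/2}\|_F^2=\frac1p\sum_{j,l}\Sigma_{jl}^2e_je_l\le\frac1p\sum_j(\Sigma^2)_{jj}\,e_j^2=o_P(1).\tag{A.11}$$

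Next, let $Z$ be a random symmetric matrix with zero diagonal. Suppose that its entries above the diagonal are centered and uncorrelated, with variance at most $v$. For nonrandom $M_1,M_2$, expanding the square gives
$$\mathbb E\|M_1ZM_2\|_F^2\le2v\,\|M_1\|_F^2\|M_2\|_F^2.\tag{A.12}$$
This applies to $O$ with $v=1/n$.

Choose a bounded function $\widetilde\xi$ of $\xi$ with mean zero, variance one and $\mathbb E(\xi-\widetilde\xi)^2\le1/K$. Let $\widetilde O$ be the corresponding version of $O$. Then (A.12) applies to $O-\widetilde O$ with $v=4/(Kn)$. With $A$ as in Section A.4, we have $\|\Sigma^{1/2}-A^{1/2}\|_F^2\le p/K$. Changing one factor at a time gives
$$\frac1p\,\mathbb E\|\Sigma^{1/2}O\Sigma^{1/2}-A^{1/2}\widetilde OA^{1/2}\|_F^2\le\frac CK.$$

The standard norm bound for matrices with bounded, centered, independent entries gives $\|A^{1/2}\widetilde OA^{1/2}\|\le C_K$ with probability tending to one. Thus $S-\Sigma$ is a matrix of bounded norm plus a matrix of small normalized Frobenius norm. Since $K$ is arbitrary, this proves Step 1. It also shows that $p^{-1}\sum_i\lambda_i^2=O_P(1)$.

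*Step 2: the array $\widehat\delta(\lambda_i)-\lambda_i$ is nearly bounded.* Fix $\rho\in(0,1)$. By (A.6) and $\delta(x)/x\to1$, there is $R$ such that $|\widehat\delta(x)-x|\le\rho x$ for all $x\ge R$, with probability tending to one. By monotonicity, on that event,
$$|\widehat\delta(x)-x|\le2R+\rho x\qquad\text{for all }x\ge0.\tag{A.13}$$
The claim follows from $p^{-1}\sum_i\lambda_i^2=O_P(1)$.

*Step 3: sufficiency.* If $c>0$, Steps 1–2, Lemma A.3 and (2.1) give (4.2).

If $c=0$, then (A.11)–(A.12) give $p^{-1}\|S-\Sigma\|_F^2=o_P(1)$, and hence $p^{-1}\sum_i(\lambda_i-\overline d_i)^2=o_P(1)$. In this case $\delta(x)=x$, so (A.13) holds with arbitrarily small $R$ and $\rho$. Again (4.2) follows.

*Step 4: necessity.* Suppose that $t_k^{8/3}\,\mathbb P(|\xi|>t_k)\ge\rho>0$ for some $t_k\to\infty$. For $n=\lfloor t_k^{4/3}\rfloor$ and large $k$,
$$\mathbb P(|\xi|>n^{3/4})\ge\rho/(2n^2).$$
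With probability at least $1-e^{-c\rho/3}$, some entry of $X$ then exceeds $n^{3/4}$ in absolute value. For $\Sigma=I$, this forces $\lambda_p\ge\sqrt n$.

Equation (A.6) uses only finite variance. So, outside an event of vanishing probability, we then have $\widehat\delta(\lambda_p)\ge\sqrt n/2$. Since $\overline d_p=1$, the excess loss is at least $(\sqrt n/2-1)^2/p\ge1/5$ for large $k$. □

### A.6. Proof of Corollary 4.1

Under finite variance, the smallest eigenvalue of $X'X/n$ tends to $(1-\sqrt c)^2$ (Tikhomirov, 2015, Theorem 1). So $\lambda_1$ is bounded below with probability tending to one. By (A.6), with probability tending to one,
$$C^{-1}\le\widehat\delta(\lambda_i)\le C(1+\lambda_i)\qquad\text{for all }i.$$
The $\overline d_i$ are bounded above and below.

The two averages that define $\mathcal L^{\rm MV}$ thus have bounded summands. By Lemma A.3, they differ from their oracle values by $o_P(1)$. The oracle denominator is bounded below, which proves the claim for this loss.

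The excess Inverse Stein's loss is $p^{-1}\sum_i(r_i-1-\log r_i)$, where $r_i:=\overline d_i/\widehat\delta(\lambda_i)$. The square of each summand is at most $C(1+\lambda_i)$, and $p^{-1}\sum_i\lambda_i=O_P(1)$. Lemma A.3 and Cauchy–Schwarz complete the proof. □

### A.7. Proof of Theorem 4.2

Take $(c,H)=(c_n,H_n)$ and define $\gamma_i$ by $F(\gamma_i)=(i-\frac12)/p$. Let $k_i\ge1$ be the rank of $\gamma_i$, counted from the nearer end of its component of the support. Regularity bounds the number of components. It also makes $f$ comparable, on the support, to the square root of the distance to the nearest edge.

Write $U\prec V$ if, for all $\rho,N>0$, we have $U\le n^\rho V$ with probability at least $1-n^{-N}$ for large $n$. We use two known results, both uniform in $i$:
$$|\lambda_i-\gamma_i|\prec n^{-2/3}k_i^{-1/3},\qquad|\overline d_i-\delta(\gamma_i)|\prec(nk_i^2)^{-1/6}.\tag{A.14}$$
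The first is eigenvalue rigidity (Knowles and Yin, 2017, Theorem 3.12; see also Lin and Pan, 2024, Proposition 4.3). The second is Corollary 2.3 of Lin and Pan (2024) with $D_1=\Sigma$. Their centering at $x=\gamma_i$ is
$$c\int\frac{t^2\,dH}{x|1+t\,\underline m(x)|^2}=J_2\,\delta(x),$$
and $J_2=1$ wherever $f>0$.

Summing the second bound gives $p^{-1}\sum_i(\overline d_i-\delta(\gamma_i))^2\prec1/n$. The first bound and the square-root behavior give $f\prec(k_i/n)^{1/3}$ between $\lambda_i$ and $\gamma_i$. Hence $|F(\lambda_i)-F(\gamma_i)|\prec1/n$, and so $\sup|F_n-F|\prec1/n$.

We may assume $\rho<1$. Work on the event where $\sup|F_n-F|\le n^{\rho/2-1}$ and where all $\lambda_i$ and $\gamma_i$ are below a constant $R$. Put $\epsilon:=h+n^{\rho/2-1}$.

Let $F^\gamma$ be the empirical distribution of the $\gamma_i$. Since $\delta$ is monotone and $\delta(x)\le Cx$,
$$\frac1p\sum_i(\delta(\lambda_i)-\delta(\gamma_i))^2\le C\int_0^R|F_n-F^\gamma|\,d\delta\le C\epsilon.$$

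Apply Theorem 3.1 with $\tau=0$, and put $g_r(x):=\delta((1+r)x)-\delta((1-r)x)$. There is a constant $C_2$ such that, for $x\le R$ and $\kappa\le r\le1/2$,
$$|\widehat\delta_{n,h}(x)-\delta(x)|\le\min\{C_2,\ g_r(x)+C_2\kappa/r\}.$$
Proposition 3.1(a) gives $xf(x)\le1/(\pi\sqrt c)$. So every interval $[y/(1+r),y/(1-r)]$ has $F_n$-mass at most $C(r+\epsilon)\le Cr$. By Fubini's theorem, $\int g_r\,dF_n\le Cr$.

For $\sqrt\kappa\le t\le C_2$, choose $r=2C_2\kappa/t$. This is admissible when $h_0$ is small and $n$ is large. By Markov's inequality, the fraction of indices with $|\widehat\delta_{n,h}(\lambda_i)-\delta(\lambda_i)|>t$ is at most $C\kappa/t^2$. Integrating against $2t\,dt$ gives
$$\frac1p\sum_i\big(\widehat\delta_{n,h}(\lambda_i)-\delta(\lambda_i)\big)^2\le C\kappa\log(1/\kappa)\le C\epsilon\log^2(1/\epsilon).$$
The three mean-square bounds and (2.1) prove the theorem. □

### A.8. Proof of Theorem 5.1

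*Step 1: (A.6) holds for (5.1).* Let $\omega:=\operatorname{Im}L/\pi$ on $(0,\infty)$. By Proposition 3.1, $\omega$ is continuous, vanishes exactly on $(0,a_*]$, and tends to one at infinity.

Fix $x_0>a_*$ and $r\in(0,1/2]$ with $(1-r)x_0>a_*$. Constants may depend on both. Let $b\ge x_0$. On the real axis,
$$\pi\omega\log(\delta/b)=\operatorname{Im}[L\log(z/b)-L^2].$$
The same identity links $\omega_{n,h}-1/n$, $q_{n,h}$ and $L_n$. The difference of the two analytic functions is $\Gamma\cdot[\log(z/b)-2L-\Gamma]$.

On the three upper sides of the rectangle in Lemma A.1, the bracket is at most $C(1+\log(B/y))$ in modulus, and $B\le Cb$. Also, $\int_0^b|\log(\delta/b)|\le Cb$. Cauchy's theorem and (A.4), with (A.5) for the constant weight $1/n$, therefore give
$$\Big|\int_a^b(\omega_{n,h}-\omega)\Big|+\Big|\int_a^b\Big(\omega_{n,h}\log\frac{q_{n,h}}b-\omega\log\frac\delta b\Big)\Big|\le Cb\Big(\epsilon_n\log^2\frac1{\epsilon_n}+\frac1n\Big)$$
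for all $0\le a<b$.

For $x\ge x_0$, each interval $[a,b]$ used to prove (3.4) contains $[(1-r/2)b,b]$. Hence $\int_a^b\omega\ge b/C$. Uniformly over these intervals, the ratio in (5.1) thus differs by $o_P(1)$ from the $\omega$-weighted mean of $\log\delta$. That mean involves only points above $a_*$, where $\delta$ is monotone. So, uniformly in $x\ge x_0$,
$$\log\delta((1-r)x)-o_P(1)\le\log\widehat\delta(x)\le\log\delta((1+r)x)+o_P(1).$$
Letting $r\downarrow0$ proves (A.6).

*Step 2: reduction to the null eigenvalues.* Lemma A.3 and Steps 1–2 of Section A.5 now apply. By convexity, averaging the first $p-n$ entries of an array preserves near boundedness. Moreover, $\widehat\delta_0\le\mathrm{Tr}\,S/p=O_P(1)$.

If $c=1$, the null eigenvalues form a vanishing fraction, and the proof is complete. If $c>1$, it remains to show that $\widehat\delta_0-\overline d_0\to0$ in probability.

*Step 3: the null eigenvalues when $c>1$.* Letting $x_0\downarrow0$ in Lemma A.2 gives $\overline d_0\to|w_0|/(c-1)$. Indeed, if $\underline F(0)=0$, the other small eigenvalues form a vanishing fraction, and $p^{-1}\sum_i\overline d_i^{\,2}\le1$. If $\underline F(0)>0$, then $w_0=0$ and the upper bound suffices.

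Put $\mu_n:=n^{-1}\sum_{j>p-n}\lambda_j^{-1}$. For every $s>0$, we have $\mu_n\ge1/|w(-s)|-o_P(1)$. So $w_0=0$ implies $\widehat\delta_0\to0$, as required.

Suppose now that $w_0<0$. Then $\Psi(-s)\to0$ as $s\downarrow0$, and (A.1) gives
$$c\int\frac{t}{t+|w_0|}\,dH=1.\tag{A.15}$$
By Jensen's inequality, $|w_0|/(c-1)\le\int t\,dH$. The right-hand side is the limit of $\mathrm{Tr}\,S/p$, by (A.7). It is therefore enough to prove that $\mu_n\to1/|w_0|$.

Let $s_k$ be $1/n$ times the squared distance from $y_k$ to the span of the other rows. When all $s_k>0$, they are the reciprocals of the diagonal entries of $(YY'/n)^{-1}$, so $\mu_n=n^{-1}\sum_ks_k^{-1}$. We claim that $\min_ks_k\ge1/C$ with probability tending to one.

By (A.15), $c(1-H(0))>1$. So there are $t_0,\rho>0$ such that, for large $n$, $\Sigma\succeq t_0P$ for an orthogonal projection $P$ of rank at least $(1+\rho)n$. Let $x_k'$ be the rows of $X$. Let $Q_k$ project onto the part of the range of $P$ orthogonal to all $Px_j$ with $j\ne k$. Then $ns_k\ge t_0\|Q_kx_k\|^2$. The projection $Q_k$ is independent of $x_k$ and has rank at least $\rho n$.

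Choose $R$ with $\mathbb P(|\xi|>R)\le\rho/(4\bar c)$ and $\operatorname{Var}(\xi\mid|\xi|\le R)\ge1/2$. Outside an event of exponentially small probability, at most $\rho n/2$ coordinates of $x_k$ exceed $R$ in absolute value. Condition on $Q_k$ and on the positions and values of those coordinates. The remaining coordinates are independent and bounded by $R$, and the conditional mean of $\|Q_kx_k\|^2$ is at least $\rho n/4$.

By Talagrand's (1996) inequality, a convex 1-Lipschitz function of such variables deviates from its median by more than $t$ with probability at most $4e^{-t^2/(16R^2)}$. Hence $\|Q_kx_k\|^2\ge\rho n/16$ outside an event of exponentially small probability. A union bound over $k$ proves the claim.

Finally, let $P_0$ project onto the null space of $S$. It differs from the projection that defines $s_k$ by a projection of rank at most one. So (A.7) gives
$$\frac1n\sum_k\Big|s_k-\frac1n\mathrm{Tr}(\Sigma P_0)\Big|=o_P(1).$$
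On the event of the claim, $S$ has rank $n$, and $n^{-1}\mathrm{Tr}(\Sigma P_0)=(c_n-1)\overline d_0\to|w_0|$. Since the $s_k$ are bounded below, $\mu_n\to1/|w_0|$ in probability. □
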